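# Cluster sets of a relaxed Tseng method with two anchors for fixed point and split monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed inertial Tseng method of Mzimela et al. for split monotone inclusion and demimetric fixed point problems in real Hilbert spaces. The method has two anchors, balanced by Mann weights that need not converge. We show that its published strong convergence theorem is false and determine how much of it can be recovered. Suppose that the relaxation parameters dominate the anchoring parameter and that the demimetric steps stay below their usual bound. Then every orbit is relatively norm compact, and its cluster set is a continuum of solutions with Kolmogorov $\varepsilon$-entropy $O(\varepsilon^{-2})$. We construct a problem in $\ell_2$, with one convex constraint and a constant contraction, for which generic two-valued Mann weights give entropy $\varepsilon^{-2+o(1)}$. For affine solution sets, the optimal exponent is $2/3$. Under the same conditions, we characterize the weights that give convergence on every problem and identify the limit.

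**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 41A46.

**Keywords:** Tseng method, split monotone inclusion problem, viscosity approximation, Tikhonov regularization, cluster set, metric entropy.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be a bounded linear operator. The split monotone inclusion problem of Moudafi [13] is:

$$\text{Find } x\in H_1 \text{ such that } 0\in(B+B_1)x \ \text{ and }\ 0\in(A+A_1)Tx, \tag{1.1}$$

where $A,B$ are single-valued monotone operators and $A_1,B_1$ are maximal monotone. When $B$ is Lipschitz continuous, the first inclusion can be solved by the method of Tseng [19],

$$y_n=J^{B_1}_{\lambda}(x_n-\lambda Bx_n),\qquad x_{n+1}=y_n+\lambda(Bx_n-By_n),$$

which converges weakly for small $\lambda>0$.

Strong convergence is usually obtained by adding an anchor. Let $U$ be a nonexpansive mapping with nonempty fixed point set $\Gamma$, and let $f$ be a contraction. Under standard conditions on $\{\alpha_n\}$, the viscosity method of Halpern [8] and Moudafi [12],

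$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ux_n,$$

converges to the point $p=P_\Gamma f(p)$. A second device is to multiply the iterate by a Tikhonov factor $1-\alpha_n$ before each step. This selects $P_\Gamma0$ (see [3], and [6] for a unified view of anchoring).

Mzimela et al. [14] used both devices to find a solution of (1.1) that is also fixed by finitely many demimetric operators. Let $\Gamma$ now denote the set of such solutions. Apart from an inertial term of size $o(\alpha_n)$, their method has the form

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\eta_n)x_n+\eta_nU_n\big((1-\alpha_n)x_n\big), \tag{1.2}$$

where $U_n$ consists of two relaxed Tseng steps and a fixed point step. The Mann weights $\eta_n<1-\alpha_n$ are only required to stay away from zero. Theorem 4.2 of [14] asserts that $x_n\to p=P_\Gamma f(p)$.

**Remark 1.1.** This assertion is false. Take $H_1=H_2=\mathbb R$ and $f\equiv1$. Let the monotone operators and the inertial term vanish, and let the demimetric operators be the identity. Then

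$$x_{n+1}=\big(1-(1+\eta_n)\alpha_n\big)x_n+\alpha_n.$$

For $\eta_n\equiv\eta$ the limit is $1/(1+\eta)$, whereas $p=1$. The proof in [14] uses $p=P_\Gamma f(p)$ in its inequality (4.35) and $p=P_\Gamma0$ in its inequality (4.39).

Thus the two anchors compete, and $\eta_n$ sets the balance between them. This raises two questions. Does any convergence property in the norm topology survive for arbitrary weights? If so, what is the strongest one? Since only one scalar varies, one might expect the cluster points to lie on a curve. We show that the cluster set can be infinite dimensional, and we find its optimal entropy exponent.

Let $\Omega$ be the set of norm cluster points of the orbit. Let $\mathcal H(\Omega,\varepsilon)$ be the logarithm of the least number of balls of radius $\varepsilon$ that cover $\Omega$. We work under Assumption 3.1, which adds two restrictions on the relaxation parameters to the hypotheses of [14], and prove the following.

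1. Every orbit is relatively norm compact, $\Omega$ is a connected subset of $\Gamma$, and $\mathcal H(\Omega,\varepsilon)=O(\varepsilon^{-2})$ (Theorem 4.4). No compactness assumption or error bound is needed.
2. The exponent $2$ is optimal, even for one convex constraint in $\ell_2$, a constant $f$ and weights that take two prescribed values (Theorem 6.1).
3. Among problems with affine $\Gamma$, the optimal exponent is $2/3$ (Theorems 5.1 and 6.1).
4. The method converges on every problem if and only if certain weighted means of $\{\eta_n\}$ converge (Theorem 4.5).

The first two results also apply to Halpern's iteration for a firmly nonexpansive mapping whose anchor switches between two points (Section 5.2).

Viscosity methods with varying contractions were studied by Aoyama and Kimura [1], under hypotheses that force a single limit. Thresholds for vanishing relaxation parameters in viscosity methods appear in [21], and nonconvergent orbits of a different splitting method appear in [18]. Comparing an iteration with a flow is a classical technique [2]. The closest precedent for our upper bounds is the work of Chepyzhov and Vishik [7], who estimate the entropy of a nonautonomous attractor through that of its forcing terms. We know of no earlier entropy bounds, upper or lower, for cluster sets of anchored iterations. Other borrowed ideas are credited where they are used.

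Section 2 collects known results. Section 3 states the algorithm and an associated dynamical system. Section 4 contains the general analysis, and Section 5 treats two special cases. The extremal examples are constructed in Section 6, and Section 7 concludes.

## 2. Preliminaries

For a nonempty closed convex set $K$, we write $P_K$ for the metric projection and $N_K$ for the normal cone. The resolvent of a maximal monotone operator $A_1$ is $J^{A_1}_\lambda=(I+\lambda A_1)^{-1}$. If $A$ is monotone and Lipschitz continuous, then $A+A_1$ is maximal monotone, so its graph is weak-strong sequentially closed [5]. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $\rho<1$. A mapping $S$ with nonempty fixed point set $F(S)$ is $\rho$-demimetric if

$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\rho}{2}\|x-Sx\|^2\quad\text{for all } x \text{ and all } p\in F(S).$$

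In this case $F(S)$ is closed and convex [16]. Expanding the square gives, for $\psi>0$,

$$\|(1-\psi)x+\psi Sx-p\|^2\le\|x-p\|^2-\psi(1-\rho-\psi)\|x-Sx\|^2. \tag{2.1}$$

**Lemma 2.2.** (cf. [20]) *Suppose that real sequences satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n$ for large $n$, where $a_n\in[0,1]$ and $\sum a_n=\infty$. Then $\limsup s_n\le\limsup b_n$.*

**Lemma 2.3.** ([5, Chapter III]) *Let $K$ be a nonempty closed convex subset of a Hilbert space. Let $G(t,x)$ be measurable in $t$ and uniformly Lipschitz in $x$, with $G(\cdot,0)$ bounded. Each point of $K$ is the initial value of a unique locally absolutely continuous $\xi:[0,\infty)\to K$ such that*

$$\mathsf n:=-\dot\xi-G(t,\xi)\in N_K(\xi)\quad\text{almost everywhere.}$$

*Moreover, $\langle\mathsf n,\dot\xi\rangle=0$ almost everywhere, so $\|\dot\xi\|$ and $\|\mathsf n\|$ are at most $\|G(t,\xi)\|$.*

**Lemma 2.4.** ([10]) *There is an absolute constant $C$ such that, for every $\delta>0$, the $1$-Lipschitz real functions on $[0,1]$ that vanish at a given endpoint can be divided into at most $e^{C/\delta}$ classes of uniform diameter at most $\delta$.*

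**Lemma 2.5.** (Gilbert–Varshamov) *There are at least $e^{n/8}$ subsets of $\{1,\dots,n\}$ whose pairwise symmetric differences have at least $n/4$ elements.*

Indeed, a maximal such family has this size, since a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements by Hoeffding's inequality.

## 3. The algorithm

**Assumption 3.1.**

**Condition A.**

1. $T:H_1\to H_2$ is bounded and linear.
2. $B$ on $H_1$ and $A$ on $H_2$ are monotone and Lipschitz continuous. $B_1$ on $H_1$ and $A_1$ on $H_2$ are maximal monotone.
3. $S_1,\dots,S_N:H_1\to H_1$ are $\rho$-demimetric, and each $I-S_i$ is demiclosed at zero.
4. $f:H_1\to H_1$ is a contraction with constant $k<1$, and each $Q_n:H_1\to H_1$ is nonexpansive.
5. The closed convex set $\Gamma=\{x\in\bigcap_iF(S_i): x \text{ solves (1.1)}\}$ is nonempty.

**Condition B.**

1. $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\epsilon_n=o(\alpha_n)$.
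2. $0<a<b\le1$, $\eta_n\in[a,b]$ and $\eta_n<1-\alpha_n$.
3. $\beta_n,\zeta_n,\psi_n\in(0,1)$, $\alpha_n=o(\min\{\beta_n,\zeta_n,\psi_n\})$ and $\sup_n\psi_n<1-\rho$.

**Algorithm 3.2.** ([14]) **Initialization Step:** Take $x_0,x_1\in H_1$, $\lambda_1,\nu_1,\gamma>0$ and $\mu,\mu'\in(0,1)$.

**Step 1:** Choose $\theta_n\in[0,1)$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and compute

$$\begin{aligned}
w_n&=(1-\alpha_n)\big(x_n+\theta_n(Q_nx_n-Q_nx_{n-1})\big),\\
y_n&=J^{A_1}_{\lambda_n}(Tw_n-\lambda_nATw_n),\\
z_n&=(1-\beta_n)Tw_n+\beta_n\big(y_n+\lambda_n(ATw_n-Ay_n)\big).
\end{aligned}$$

**Step 2:** Choose $\gamma_n\ge\gamma$ with $\gamma_n\|T^*(z_n-Tw_n)\|^2\le\|z_n-Tw_n\|^2$, which is possible when $\gamma\|T\|^2\le1$. Compute

$$v_n=w_n+\gamma_nT^*(z_n-Tw_n).$$

**Step 3:** Compute

$$u_n=J^{B_1}_{\nu_n}(v_n-\nu_nBv_n),\qquad t_n=(1-\zeta_n)v_n+\zeta_n\big(u_n+\nu_n(Bv_n-Bu_n)\big).$$

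**Step 4:** With $T_n=\frac1N\sum_{i=1}^N((1-\psi_n)I+\psi_nS_i)$, compute

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\eta_n)x_n+\eta_nT_nt_n,$$

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|Tw_n-y_n\|}{\|ATw_n-Ay_n\|}\Big\},\qquad \nu_{n+1}=\min\Big\{\nu_n,\frac{\mu'\|v_n-u_n\|}{\|Bv_n-Bu_n\|}\Big\}.$$

A quotient with zero denominator is read as $+\infty$.

**Remark 3.3.** The rules for $\theta_n$ and $\gamma_n$ include those of [14]. The last two requirements in Condition B(3) are not stated there, although $\psi_n<1-\rho$ is used implicitly. Some lower bound on the relaxation parameters is needed. To see this, take $B_1=N_{\{0\}}$, $\zeta_n=\alpha_n$ and $\eta_n\equiv\eta$ in Remark 1.1. Then $x_n\to1/(1+2\eta)$, which is outside $\Gamma=\{0\}$.

We next introduce the dynamical system that governs the algorithm. For $\eta\in[a,b]$, put

$$G_\eta=(1+\eta)I-f.$$

This operator is $3$-Lipschitz and $a$-strongly monotone. Let $p_\eta$ be the unique solution of

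$$p_\eta=P_\Gamma\Big(\frac{f(p_\eta)}{1+\eta}\Big). \tag{3.1}$$

Equivalently, $-G_\eta p_\eta\in N_\Gamma(p_\eta)$. A *control* is a measurable function $\eta(\cdot)$ with values in $[a,b]$. For each control, consider

$$\dot\xi(t)+G_{\eta(t)}\xi(t)+N_\Gamma(\xi(t))\ni0. \tag{3.2}$$

Let $\mathcal R=\mathcal R(\Gamma,f)$ be the closure of the set of points reached in finite time by solutions of (3.2) that start at $p_a$. The distance between two solutions with the same control decays at least as fast as $e^{-at}$. Hence $\mathcal R$ also contains every point reachable from any $p_\eta$ with $\eta\in[a,b]$.

Set $r_0=a^{-1}\max_{\eta\in[a,b]}\|G_\eta p_a\|$ and $\Gamma_0=\{x\in\Gamma:\|x-p_a\|\le r_0\}$. Solutions of (3.2) satisfy

$$\tfrac12\tfrac{d}{dt}\|\xi-p_a\|^2\le-a\|\xi-p_a\|^2+ar_0\|\xi-p_a\|,$$

so they cannot leave $\Gamma_0$. For $0<h\le1/2$, the mapping

$$\Phi_\eta=P_\Gamma(I-hG_\eta) \tag{3.3}$$

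is $(1-ah)$-Lipschitz and moves $p_a$ by at most $ahr_0$. It therefore maps $\Gamma_0$ into itself, and its fixed point $p_\eta$ lies in $\Gamma_0$.

We fix a bound $M$ for $\|x\|$ and $\|G_\eta x\|$ over $x\in\Gamma_0$ and $\eta\in[a,b]$. By Lemma 2.3, solutions in $\Gamma_0$ are $M$-Lipschitz.

## 4. Convergence analysis

Throughout this section, Assumption 3.1 holds and $\{x_n\}$ is generated by Algorithm 3.2.

**Lemma 4.1.** *The sequence $\{x_n\}$ is bounded. There are numbers $D_n\ge0$ and $c>0$ with the following properties.*

1. *Uniformly for $p$ in bounded subsets of $\Gamma$,*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle G_{\eta_n}x_n,x_n-p\rangle-cD_n+o(\alpha_n). \tag{4.1}$$

2. *If $D_n=O(\alpha_n)$ and $x_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in\Gamma$.*

*Proof.* We begin with the usual estimate for a Tseng step (see [4, 19]). The sequences $\{\lambda_n\}$ and $\{\nu_n\}$ decrease to positive limits. Hence there is $\bar\mu<1$ such that, for large $n$,

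$$\lambda_n\|ATw_n-Ay_n\|\le\bar\mu\|Tw_n-y_n\|,\qquad \nu_n\|Bv_n-Bu_n\|\le\bar\mu\|v_n-u_n\|.$$

Put $\hat z_n=y_n+\lambda_n(ATw_n-Ay_n)$. Then

$$\lambda_n^{-1}(Tw_n-\hat z_n)\in(A+A_1)y_n. \tag{4.2}$$

For $p\in\Gamma$, monotonicity gives $\langle Tw_n-\hat z_n,y_n-Tp\rangle\ge0$, that is,

$$\|\hat z_n-Tp\|^2\le\|Tw_n-Tp\|^2-\|Tw_n-y_n\|^2+\|\hat z_n-y_n\|^2.$$

By convexity,

$$\|z_n-Tp\|^2\le\|Tw_n-Tp\|^2-(1-\bar\mu^2)\beta_n\|Tw_n-y_n\|^2.$$

In the same way, $\|t_n-p\|^2\le\|v_n-p\|^2-(1-\bar\mu^2)\zeta_n\|v_n-u_n\|^2$. The rule for $\gamma_n$ gives

$$\|v_n-p\|^2\le\|w_n-p\|^2+\gamma_n\big(\|z_n-Tp\|^2-\|Tw_n-Tp\|^2\big),$$

$$\|v_n-w_n\|^2\le\gamma_n\|z_n-Tw_n\|^2\le4\gamma_n\beta_n^2\|Tw_n-y_n\|^2.$$

Define

$$D_n=\gamma_n\beta_n\|Tw_n-y_n\|^2+\zeta_n\|v_n-u_n\|^2+\frac{\psi_n}{N}\sum_{i=1}^N\|t_n-S_it_n\|^2.$$

The preceding estimates and (2.1) show that, for large $n$,

$$\|T_nt_n-p\|^2\le\|w_n-p\|^2-cD_n, \tag{4.3}$$

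$$\|v_n-w_n\|+\|t_n-v_n\|+\|T_nt_n-t_n\|\le5\sqrt{D_n}. \tag{4.4}$$

Since $\|w_n-(1-\alpha_n)x_n\|\le\epsilon_n$, inequality (4.3) yields

$$\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_n\big(\|f(p)-p\|+\|p\|\big)+\epsilon_n.$$

Thus $\{x_n\}$ is bounded by Lemma 2.2. It follows that

$$\|w_n-p\|^2=\|x_n-p\|^2-2\alpha_n\langle x_n,x_n-p\rangle+o(\alpha_n).$$

Also, $x_{n+1}=(1-\eta_n)x_n+\eta_nT_nt_n+\alpha_n(f(x_n)-x_n)$, so

$$\|x_{n+1}-p\|^2\le(1-\eta_n)\|x_n-p\|^2+\eta_n\|w_n-p\|^2-acD_n+2\alpha_n\langle f(x_n)-x_n,x_{n+1}-p\rangle.$$

By (4.4), replacing $x_{n+1}$ by $x_n$ in the last term costs at most $C\alpha_n(\sqrt{D_n}+\alpha_n)\le\frac{ac}{2}D_n+O(\alpha_n^2)$. This proves (1).

Along a subsequence as in (2), Condition B(3) gives $Tw_n-y_n\to0$, $v_n-u_n\to0$ and $t_n-S_it_n\to0$. By (4.4), $u_n\rightharpoonup\bar x$, $t_n\rightharpoonup\bar x$ and $y_n\rightharpoonup T\bar x$. Passing to the limit in (4.2) and in its analogue for $B+B_1$, and using demiclosedness, we obtain $\bar x\in\Gamma$. □

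The standard argument for strong convergence compares $x_n$ with a candidate limit. Here there may be no limit, so we compare $x_n$ with a compact convex set. This set is a convex version of Hutchinson's invariant set [9].

**Lemma 4.2.** *The sequence $\{x_n\}$ is relatively norm compact, and $\operatorname{dist}(x_n,\Gamma)\to0$.*

*Proof.* Fix $h\in(0,1/2]$ and let $\Phi_a,\Phi_b$ be given by (3.3). The nonempty compact convex subsets of $\Gamma_0$ form a complete space in the Hausdorff metric. The mapping $K\mapsto\overline{\operatorname{conv}}(\Phi_aK\cup\Phi_bK)$ is a strict contraction of this space. Let $K$ be its fixed point.

We claim that

$$-\langle G_\eta q,\bar x-q\rangle\le hM^2\quad\text{whenever }\bar x\in\Gamma,\ q=P_K\bar x,\ \eta\in[a,b]. \tag{4.5}$$

The left side is affine in $\eta$, so we may take $\eta\in\{a,b\}$. Then $q'=\Phi_\eta q$ belongs to $K$. The characterizations of $P_\Gamma$ and $P_K$ give

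$$-h\langle G_\eta q,\bar x-q'\rangle\le\langle q'-q,\bar x-q'\rangle=\langle q'-q,\bar x-q\rangle-\|q'-q\|^2\le0.$$

Since $\|q'-q\|\le hM$, the claim follows.

Put $q_n=P_Kx_n$ and $s_n=\|x_n-q_n\|^2$. By (4.1) with $p=q_n$ and strong monotonicity,

$$s_{n+1}\le(1-2a\alpha_n)s_n+\alpha_nb_n,\qquad b_n=-2\langle G_{\eta_n}q_n,x_n-q_n\rangle-\frac{cD_n}{\alpha_n}+o(1).$$

Suppose that $b_n\ge2hM^2+\delta$ along a subsequence, for some $\delta>0$. Then $D_n=O(\alpha_n)$ along it. Passing to a further subsequence, we have $x_n\rightharpoonup\bar x\in\Gamma$, $q_n\to q\in K$ and $\eta_n\to\eta$. The inequalities $\langle x_n-q_n,z-q_n\rangle\le0$ for $z\in K$ pass to the limit, so $q=P_K\bar x$. This contradicts (4.5).

Therefore $\limsup b_n\le2hM^2$, and Lemma 2.2 gives

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,K)^2\le hM^2/a.$$

Both assertions follow, because $h$ is arbitrary and $K$ is a compact subset of $\Gamma$. □

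The next estimate is modelled on Tanaka's inequality for reflected paths [17].

**Lemma 4.3.** *Let $\xi,\xi':[-L,0]\to\Gamma_0$ solve (3.2) with controls $\eta,\eta'$, and put $E(t)=\int_t^0(\eta-\eta')$. Then*

$$\|\xi(0)-\xi'(0)\|^2\le e^{-2aL}\|\xi(-L)-\xi'(-L)\|^2+\frac{20M^2}{a}\max_{-L\le t\le0}e^{at}|E(t)|.$$

*Proof.* Put $\Delta=\xi-\xi'$ and $g=\langle\xi',\Delta\rangle$. Then $|g|\le2M^2$ and $|\dot g|\le4M^2$. Monotonicity gives

$$\tfrac{d}{dt}\|\Delta\|^2\le-2a\|\Delta\|^2+2\dot Eg.$$

Multiplying by $e^{2at}$ and integrating by parts, we get

$$\|\Delta(0)\|^2\le e^{-2aL}\big(\|\Delta(-L)\|^2+4M^2|E(-L)|\big)+16M^2\int_{-L}^0e^{2at}|E(t)|\,dt.$$

This implies the assertion. □

**Theorem 4.4.** *Under Assumption 3.1, the following statements hold.*

1. *The orbit $\{x_n\}$ is relatively norm compact. Its cluster set $\Omega$ is a nonempty compact connected subset of $\mathcal R\subset\Gamma$.*
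2. *$\mathcal H(\mathcal R,\varepsilon)\le C\varepsilon^{-2}$ for all $\varepsilon>0$, where $C$ depends only on $a$ and $M$.*
3. *Suppose that $\alpha_n<1-b$ for all $n$. Then there is a residual set of weight sequences in $\{a,b\}^{\mathbb N}$ for which $\Omega=\mathcal R$, for all starting points and all admissible choices of the remaining parameters.*

*Proof.* (1) Put $\tau_1=0$ and $\tau_{n+1}=\tau_n+\alpha_n$. Let $\xi$ solve (3.2) from $p_a$, with $\eta(t)=\eta_n$ on $[\tau_n,\tau_{n+1})$, and write $\xi_n=\xi(\tau_n)$. The normal vector in Lemma 2.3 satisfies $\langle\mathsf n,x_n-\xi\rangle\le M\operatorname{dist}(x_n,\Gamma)$. By Lemma 4.2,

$$\begin{aligned}
\|x_n-\xi_{n+1}\|^2-\|x_n-\xi_n\|^2&=2\int_{\tau_n}^{\tau_{n+1}}\langle G_{\eta_n}\xi+\mathsf n,x_n-\xi\rangle\,dt\\
&\le2\alpha_n\langle G_{\eta_n}\xi_n,x_n-\xi_n\rangle+o(\alpha_n).
\end{aligned}$$

Combining this with (4.1) for $p=\xi_{n+1}$, we obtain

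$$\|x_{n+1}-\xi_{n+1}\|^2\le(1-2a\alpha_n)\|x_n-\xi_n\|^2+o(\alpha_n).$$

Hence

$$\|x_n-\xi(\tau_n)\|\to0. \tag{4.6}$$

Since $\xi$ is Lipschitz and $\alpha_n\to0$, it follows that $\Omega=\bigcap_{t\ge0}\overline{\xi([t,\infty))}$. By Lemma 4.2, this is a decreasing intersection of nonempty compact connected subsets of $\mathcal R$.

(2) Consider a solution that starts at $p_a$. Shift its final time to $0$, and extend it to the left by the constant solution $p_a$ with control $a$. Fix $\delta>0$. For each integer $j\ge0$, use Lemma 2.4 to classify the function

$$t\mapsto\int_t^{-j}\eta,\qquad t\in[-j-1,-j],$$

with diameter $\delta e^{aj}$. The number of combined classes is at most $\exp(C\delta^{-1}\sum_je^{-aj})$.

For two controls in the same combined class and $t\in[-j-1,-j]$, we have

$$|E(t)|\le\delta\sum_{i\le j}e^{ai}\le C\delta e^{-at}.$$

The two solutions agree at large negative times, so Lemma 4.3 places their endpoints within $C\sqrt\delta$ of each other. Taking $\delta=c\varepsilon^2$ proves (2). In particular, $\mathcal R$ is compact.

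(3) Let $z$ be reached from $p_a$ in time $L$ by a control $\eta'$. For $j\ge1$, let $\mathcal O(z,j)$ be the set of weight sequences for which the solution in (1) satisfies $\|\xi(t)-z\|<1/j$ at some time $t>j$. This set is open in the product topology.

To prove density, take any finite initial word and any $\delta>0$. Append the value $a$ until an index $n$ is reached with

$$\tau_n>j,\qquad \|\xi_n-p_a\|^2\le\delta,\qquad \sup_{l\ge n}\alpha_l\le\delta.$$

Put $I(t)=\int_{\tau_n}^t(\eta(s)-\eta'(s-\tau_n))\,ds$. Until time $\tau_n+L$, choose $\eta_l=b$ if $I(\tau_l)\le0$, and $\eta_l=a$ otherwise. Then $|I|\le\delta$ on $[\tau_n,\tau_n+L]$, and Lemma 4.3 gives $\|\xi(\tau_n+L)-z\|^2\le C\delta$. Thus $\mathcal O(z,j)$ is dense.

Intersect these sets over all $j$ and over countably many reachable points $z$ that are dense in $\mathcal R$. On this residual set, $\Omega=\mathcal R$ by (4.6). The solution $\xi$ depends only on $\Gamma$, $f$, $a$, $\{\alpha_n\}$ and $\{\eta_n\}$, which completes the proof. □

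We now determine when the cluster set is a single point. Define weighted means by

$$m_1=\eta_1,\qquad m_{n+1}=(1-\alpha_n)m_n+\alpha_n\eta_n.$$

**Theorem 4.5.** *Let Assumption 3.1 hold. If $m_n\to\bar\eta$, then $x_n\to p_{\bar\eta}$. Conversely, if $x_n\rightharpoonup p$, then $p=p_{\bar\eta}$ for every cluster point $\bar\eta$ of $\{m_n\}$. Consequently, the method converges on every admissible problem if and only if $\{m_n\}$ converges.*

*Proof.* Suppose that $m_n\to\bar\eta$. For $l>n$,

$$\int_{\tau_n}^{\tau_l}(\eta(t)-\bar\eta)\,dt=m_l-m_n+\sum_{j=n}^{l-1}\alpha_j(m_j-\bar\eta).$$

Hence, for fixed $L$, the integrals of $\eta-\bar\eta$ over subintervals of $[t-L,t]$ tend to zero uniformly as $t\to\infty$. Lemma 4.3 with $\xi'\equiv p_{\bar\eta}$ gives

$$\limsup_{t\to\infty}\|\xi(t)-p_{\bar\eta}\|^2\le4M^2e^{-2aL}.$$

Let $L\to\infty$ and use (4.6).

Conversely, if $x_n\rightharpoonup p$, then $x_n\to p\in\Gamma$ by Lemma 4.2. For $z\in\Gamma$, put

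$$s_n=\|x_n-z\|^2-\|p-z\|^2+2\langle G_{m_n}p,p-z\rangle.$$

Since $G_\eta$ is affine in $\eta$, inequality (4.1) gives $s_{n+1}\le(1-\alpha_n)s_n+o(\alpha_n)$. By Lemma 2.2, every cluster point $\bar\eta$ of $\{m_n\}$ satisfies $\langle G_{\bar\eta}p,p-z\rangle\le0$. As $z\in\Gamma$ is arbitrary, $p=p_{\bar\eta}$.

Finally, $\eta\mapsto p_\eta$ is injective for the problem in Remark 1.1. Convergence on that problem therefore forces $\{m_n\}$ to converge. □

For $\alpha_n=1/(n+1)$, the criterion is Cesàro convergence of $\{\eta_n\}$.

## 5. Special cases

### 5.1. Affine solution sets

When $\Gamma$ is affine, the exponent $2$ can be lowered. The proof combines Maurey's empirical method [15] with a randomized Runge–Kutta step of the kind analyzed by Kruse and Wu [11].

**Theorem 5.1.** *Let Assumption 3.1 hold and let $\Gamma$ be affine. Then, for small $\varepsilon>0$,*

$$\mathcal H(\Omega,\varepsilon)\le\mathcal H(\mathcal R,\varepsilon)\le C\varepsilon^{-2/3}\log^2(1/\varepsilon).$$

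*Proof.* Write $\Gamma=q+H_0$, where $H_0$ is a closed subspace and $q\perp H_0$. Replace $\xi$ by $\xi-q$ and $f$ by $P_{H_0}f(q+\cdot)$. Then (3.2) becomes $\dot\xi=-(1+\eta)\xi+f(\xi)$.

Take a small $h>0$ and put $n=\lceil2(ah)^{-1}\log(1/h)\rceil$. A solution can wait at $p_a$, and it forgets its initial value at rate $e^{-at}$. Hence every point of $\mathcal R$ is within $Ch^2$ of $\xi(nh)$ for some solution with $\xi(0)=p_a$. Fix such a solution, and put

$$\xi_j=\xi(jh),\qquad \kappa(s,t)=\exp\Big(-\int_s^t(1+\eta)\Big).$$

Choose $s_j\in[jh,jh+h]$ independently and uniformly. Variation of constants gives

$$\begin{aligned}
\xi_{j+1}&=\kappa(jh,jh+h)\xi_j+h\kappa(s_j,jh+h)f(\xi(s_j))+e_j,\\
\xi(s_j)&=\kappa(jh,s_j)\xi_j+(s_j-jh)f(\xi_j)+O(h^2).
\end{aligned}$$

The quadrature error $e_j$ is a function of $s_j$ with mean zero. Since the integrand is Lipschitz, $\|e_j\|\le Ch^2$.

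Round the four numbers

$$\kappa(jh,jh+h),\quad \kappa(s_j,jh+h),\quad \kappa(jh,s_j),\quad s_j-jh$$

down to multiples $c_1,c_2,c_3,c_4\in[0,1]$ of $h^3$, and define

$$\Psi_jx=c_1x+hc_2f\big(c_3x+c_4f(x)\big).$$

Then $\xi_{j+1}=\Psi_j\xi_j+e_j+O(h^3)$. The Lipschitz constant of $\Psi_j$ is at most $e^{-(1+a)h}+h(1+h)\le1-ah/2$, and that of $\Psi_j-I$ is at most $Ch$.

Let $\hat\xi_0=p_a$, $\hat\xi_{j+1}=\Psi_j\hat\xi_j$ and $\Delta_j=\xi_j-\hat\xi_j$. Expanding the square, we get

$$\|\Delta_{j+1}\|^2\le(1-ah/2)\|\Delta_j\|^2+2\langle\Delta_j,e_j\rangle+Ch^3\|\Delta_j\|+Ch^4.$$

Since $\Delta_j$ is independent of $e_j$, Young's inequality gives

$$\mathbb E\|\Delta_{j+1}\|^2\le(1-ah/4)\,\mathbb E\|\Delta_j\|^2+Ch^4.$$

Thus $\mathbb E\|\Delta_n\|^2\le Ch^3$, and some realization of $\hat\xi_n$ is within $Ch^{3/2}$ of $\xi(nh)$.

Over all controls and all realizations, $\hat\xi_n$ takes at most $(1+h^{-3})^{4n}$ values. Taking $h=c\varepsilon^{2/3}$ completes the proof. □

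### 5.2. Halpern's iteration with two anchors

Let $U$ be firmly nonexpansive with $\Gamma=F(U)\ne\emptyset$, and let $u\in H_1$. Let $\alpha_n\le1/2$ and $\eta_n$ satisfy Condition B(1)–(2). Consider

$$x_{n+1}=\alpha_nu+\big(1-(1+\eta_n)\alpha_n\big)Ux_n. \tag{5.1}$$

This is Halpern's iteration with parameter $(1+\eta_n)\alpha_n$ and anchor $u/(1+\eta_n)$. For $\eta_n\in\{a,b\}$, the anchor switches between two points.

The orbit is bounded by convexity. With $D_n=\|x_n-Ux_n\|^2$ and $p\in\Gamma$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-D_n+2\alpha_n\langle u-(1+\eta_n)Ux_n,x_{n+1}-p\rangle.$$

Replacing $Ux_n$ and $x_{n+1}$ by $x_n$ in the last term costs at most $D_n/2+O(\alpha_n^2)$. Since $I-U$ is demiclosed at zero, Lemma 4.1 holds with $f\equiv u$.

The later proofs use the algorithm only through that lemma. Hence Theorems 4.4 and 4.5 hold for (5.1), and so does Theorem 6.1(1) below, with $U=P_\Gamma$.

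## 6. Extremal examples

Every nonempty closed convex set $\Gamma\subset\ell_2$ is the solution set of an admissible problem. It suffices to take

$$H_1=H_2=\ell_2,\qquad T=I,\qquad A=A_1=B=0,\qquad B_1=N_\Gamma,\qquad S_i=I. \tag{6.1}$$

**Theorem 6.1.** *Let $0<a<b<1$.*

1. *There are a closed convex set $\Gamma\subset\ell_2$ and a constant mapping $f$ such that $\mathcal H(\mathcal R,\varepsilon)=\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$.*
2. *For $\Gamma=\ell_2$, there is a contraction $f$ such that $\mathcal H(\mathcal R,\varepsilon)=\varepsilon^{-2/3+o(1)}$ as $\varepsilon\to0$.*

*In either case, apply Algorithm 3.2 to (6.1) under Assumption 3.1, with $\alpha_n<1-b$. For a residual set of weights in $\{a,b\}^{\mathbb N}$, the cluster set of every orbit has the stated entropy.*

The upper bounds and the last assertion follow from Theorems 4.4 and 5.1. We reduce the lower bounds to finite dimensional constructions.

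**Lemma 6.2.** *Let $s_*>0$. Consider a family of finite dimensional pairs $(\Gamma,f)$ with a common contraction constant and a common bound on $\|f(0)\|+\operatorname{dist}(0,\Gamma)$. Suppose that, for every $\omega>1/s_*$ and all large $n$, the family has a pair for which $\mathcal R$ contains at least $e^{n/8}$ points at mutual distance at least $n^{-\omega}$. Then some pair in $\ell_2$ satisfies*

$$\mathcal H(\mathcal R,\varepsilon)\ge\varepsilon^{-s_*+o(1)}.$$

*If every $f$ in the family is constant, so is the new one. If every $\Gamma$ is the whole space, so is the new one.*

*Proof.* Given $0<s<s_*$, take $\omega\in(1/s_*,1/s)$ and $n=\lceil8\varepsilon^{-s}\rceil$. For small $\varepsilon$ we have $n^{-\omega}>2\varepsilon$, so some pair satisfies $\mathcal H(\mathcal R,\varepsilon)\ge\varepsilon^{-s}$. We can therefore choose numbers $s_i\to s_*$ and pairs $(\Gamma^i,f^i)$ with $\mathcal H(\mathcal R^i,2^{-i})\ge2^{is_i}$ for large $i$.

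On the Hilbert direct sum of their spaces, define

$$\Gamma=\{(x^i):ix^i\in\Gamma^i\text{ for all }i\},\qquad f(x)=\big(i^{-1}f^i(ix^i)\big)_i.$$

Since $\sum i^{-2}<\infty$, the set $\Gamma$ is nonempty and $f$ is a well defined contraction.

The $i$-Lipschitz mapping $x\mapsto ix^i$ sends solutions of (3.2) to solutions for the $i$th pair with the same control. It also sends $p_a$ to the corresponding point of that pair. By compactness, it maps $\mathcal R$ onto $\mathcal R^i$. Hence $\mathcal H(\mathcal R,2^{-i}/i)\ge2^{is_i}$ for large $i$. Monotonicity in $\varepsilon$ gives the assertion. □

**Example 6.3 (exponent $2$).** We use the scalar control as an address. A linear system of fixed dimension distinguishes $n$ short signals. Each signal presses the state against its own face of a convex set and leaves a mark of size nearly $1/n$ in its own coordinate. Any subset of the $n$ marks can be written in bounded time.

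Fix an integer $d\ge3$. In Steps 2–4, constants depend only on $d$, and $n$ is large in terms of $d$.

*Step 1: A normal form.* Write

$$\Big[\frac1{1+b},\frac1{1+a}\Big]=[\kappa_0-\kappa_1,\kappa_0+\kappa_1].$$

Let $e,e'$ be orthonormal vectors and let $h,R>0$. Let $K$ be closed and convex, with $0\in K\subset\{Y:\langle Y,e'\rangle\ge0\}$. Put

$$u=e/\kappa_1,\qquad f\equiv u,\qquad \Gamma=\kappa_0u+e'+\frac hRK. \tag{6.2}$$

Then $\|f(0)\|+\operatorname{dist}(0,\Gamma)$ is bounded in terms of $a$ and $b$ alone. For a measurable function $\sigma$ with $|\sigma|\le R$, let $Y$ solve

$$\dot Y+hY+N_K(Y)\ni\sigma e-Re',\qquad Y(0)=0. \tag{6.3}$$

Define a control by $(1+\eta)^{-1}=\kappa_0+\kappa_1\sigma/R$, and a new time by $dt'=h(1+\eta)^{-1}dt$. Substitution shows that

$$\xi=\kappa_0u+e'+\frac hRY$$

solves (3.2) in the time $t'$. Since $-e'\in N_K(0)$, its initial value is $p_\eta$ for $\eta=\kappa_0^{-1}-1\in[a,b]$. Hence all its values belong to $\mathcal R$.

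*Step 2: The signals.* Let $\mathcal E\subset L^2(\mathbb R)$ be spanned by the functions $e^{-it}\mathbf 1_{t\ge0}$ with integer exponents $i=1,\dots,d$. The unit vectors $\phi\in\mathcal E$ with $\phi(0)>1$ form a nonempty open subset of a sphere of dimension $d-1$. Choose $\phi_1,\dots,\phi_n$ in this subset, at mutual distance at least $cn^{-1/(d-1)}$.

Write $\phi_j(t)=\sum_ic_{ji}e^{-it}$ for $t\ge0$. Define linear forms $\ell_j$ on $\mathbb R^d$ and curves $z^j:\mathbb R\to\mathbb R^d$ by

$$\ell_j(z)=\sum_ic_{ji}z_i,\qquad z^j_i(t)=\int_0^\infty e^{-is}\phi_j(s-t)\,ds.$$

With $\Lambda=\operatorname{diag}(1,\dots,d)$ and $\mathbf 1=(1,\dots,1)$, we have

$$\dot z^j=-\Lambda z^j+\phi_j(-t)\mathbf 1,\qquad \|z^j(t)\|+\|\dot z^j(t)\|\le Ce^{-|t|},\qquad \|\ell_j\|\le C. \tag{6.4}$$

Moreover,

$$\ell_l(z^j(t))=1-\tfrac12\|\phi_l-\phi_j(\cdot-t)\|^2. \tag{6.5}$$

Each $\phi_j$ vanishes to the left of zero and exceeds $1/2$ on a common interval to the right of zero. Therefore

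$$\|\phi_l-\phi_j(\cdot-t)\|^2\ge c\min\{|t|,1\}.$$

On the other hand, (6.4) and (6.5) give $\|\phi_j-\phi_j(\cdot-t)\|^2\le C\min\{|t|,1\}$. By the triangle inequality, $\|\phi_l-\phi_j\|\le C\|\phi_l-\phi_j(\cdot-t)\|$ for every $t$. Hence, with $\delta=cn^{-2/(d-1)}$ for a suitable $c$,

$$\ell_j(z^j(0))=1,\qquad \ell_l(z^j(t))\le1-4\delta\quad(l\ne j,\ t\in\mathbb R). \tag{6.6}$$

Put

$$L=\delta^{-1},\qquad R=\delta^{-2},\qquad h=\frac{1}{(n+1)L}.$$

Since $d\ge3$, we have $h=O(\delta^2)$. For $J\subset\{1,\dots,n\}$, define

$$\sigma_J(t)=\sqrt d\sum_{j\in J}\phi_j(jL-t),\qquad z^J(t)=\sum_{j\in J}z^j(t-jL).$$

Then $|\sigma_J|\le C\le R$, and $\|z^J\|\le\varrho-1$ for some constant $\varrho$. By (6.4), the terms of $z^J(t)$ with $|t-jL|\ge L/2$ have total norm $O(e^{-L/2})=O(\delta^2)$. At most one term remains at any time. In particular, $z^J(0)=O(\delta^2)$.

*Step 3: The convex set.* Write $Y=(r,z,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^n$, and take $e'=(1,0,0)$ and $e=(0,\mathbf 1/\sqrt d,0)$. Define

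$$\begin{aligned}
W_0(z)&=\max_{\|z'\|\le\varrho}\big(\langle\Lambda z',z\rangle-\tfrac12\langle\Lambda z',z'\rangle\big),\\
g_j(z,y)&=\ell_j(z)-1+3\delta-y_j,\\
W(z,y)&=W_0(z)+\delta^2\max\{0,g_1,\dots,g_n\},\\
K&=\{(r,z,y):Rr\ge W(z,y)\}.
\end{aligned}$$

The function $W$ is convex, nonnegative and $C$-Lipschitz, and $W(0,0)=0$. Thus $K$ meets the requirements of Step 1. Also, $W_0(z)=\frac12\langle\Lambda z,z\rangle$ for $\|z\|\le\varrho$.

Let $Y$ solve (6.3) with $\sigma=\sigma_J$ on $[0,1/h]$. Almost everywhere,

$$\dot r+hr=R(\chi-1),\qquad (\dot z,\dot y)+h(z,y)\in(d^{-1/2}\sigma_J\mathbf 1,0)-\chi\,\partial W(z,y), \tag{6.7}$$

where $\chi\ge0$, and $\chi=0$ if $Rr>W$. Since $0\in K$ and $r\ge0$, we have

$$\tfrac12\tfrac{d}{dt}\|Y\|^2\le-h\|Y\|^2+C\|Y\|.$$

So $h\|Y\|\le C$, and (6.7) gives $\|(\dot z,\dot y)\|\le C(1+\chi)$.

Where $Rr-W$ is positive, its derivative is at most $-R^2+C<0$. This function is nonnegative and vanishes initially, so it vanishes identically. Therefore $R|\dot r|\le C(1+\chi)$. The first equation in (6.7) now gives

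$$|\chi-1|\le C(1+\chi)R^{-2}+CR^{-1},$$

and hence $\chi=1+O(\delta^2)$.

As long as $\|z\|<\varrho$, it follows that

$$\tfrac{d}{dt}(z-z^J)=-\Lambda(z-z^J)+O(\delta^2).$$

Since $\Lambda\ge I$, we obtain

$$\|z(t)-z^J(t)\|\le C\delta^2. \tag{6.8}$$

Thus $\|z\|$ never reaches $\varrho$, and (6.8) holds on all of $[0,1/h]$.

*Step 4: The marks.* By (6.7),

$$\dot y_j=-hy_j+\chi\delta^2\pi_j,\qquad 0\le\pi_j\le1.$$

Here $\pi_j=0$ if $g_j<0$, and $\pi_j=1$ if $g_j>0>g_l$ for all $l\ne j$. In particular, $y_j\ge0$.

Let $j\notin J$. By (6.6) and (6.8), $g_j\le-\delta+C\delta^2<0$ at all times. Hence $y_j\equiv0$.

Let $j\in J$, and consider the interval $[jL,jL+\delta^2]$. On it, (6.4), (6.6) and (6.8) give

$$g_j\ge3\delta-C\delta^2-y_j,\qquad g_l<0\quad(l\ne j).$$

If $y_j<\delta^4/4$ throughout this interval, then $\pi_j=1$ and $\dot y_j\ge\delta^2/2$ there. This forces $y_j\ge\delta^4/2$ at its right endpoint, a contradiction. So $y_j$ reaches $\delta^4/4$. Since $\dot y_j\ge-hy_j$, we conclude that $y_j(1/h)\ge\delta^4/12$.

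Finally, let $J$ range over the family in Lemma 2.5. By Step 1, we obtain at least $e^{n/8}$ points of $\mathcal R$ at mutual distance at least

$$\frac hR\cdot\frac{\delta^4}{12}\cdot\frac{\sqrt n}{2}\ \ge\ c\,\delta^7n^{-1/2}\ \ge\ c\,n^{-\frac12-\frac{14}{d-1}}.$$

As $d$ is arbitrary, Lemma 6.2 applies with $s_*=2$. This proves Theorem 6.1(1). □

**Example 6.4 (exponent $2/3$).** Here constants depend only on $a$ and $b$. Let $\Gamma=\mathbb R^2\times\mathbb R^n$ and

$$f(u,v,y)=\Big(1,\ \tfrac u2,\ \Big(\tfrac12\max\{0,\varrho-\|(u,v)-Z_j\|\}\Big)_{j=1}^n\Big).$$

The radius $\varrho$ and the centres $Z_j\in\mathbb R^2$ will be chosen so that the corresponding discs are disjoint and miss the origin. Then $f$ is $2^{-1/2}$-Lipschitz and $\|f(0)\|=1$. With $s=v/u$, the first two equations of (3.2) become

$$\dot u=1-(1+\eta)u,\qquad \dot s=\tfrac12-\tfrac su.$$

Put $\bar u=(1+\frac{a+b}{2})^{-1}$. Start from $u=(1+b)^{-1}$, $s=u/2$, $y=0$, and apply the control $a$ until $u=\bar u$. During this phase, $s>0$ and $\dot s\le\frac12-s/\bar u$. So the phase ends at a value $s_0<\bar u/2$.

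Fix $s_1\in(s_0,\bar u/2)$, and divide $[s_0,s_1]$ into $n$ equal intervals $I_1,\dots,I_n$. For $J\subset\{1,\dots,n\}$, put

$$u_J(s)=\bar u+\delta\sum_{j\in J}\operatorname{dist}(s,\mathbb R\setminus I_j).$$

We now follow the graph $u=u_J(s)$ from $s_0$ to $s_1$. On this graph $c\le\dot s\le1/2$, so the passage takes bounded time. The required control is given by

$$1+\eta=\frac{1-\dot u}{u}=\frac1{\bar u}+O(\delta).$$

It takes values in $[a,b]$ for a small fixed $\delta>0$, independent of $n$ and $J$.

Let $Z_j$ be the point of the $(u,v)$-plane that corresponds to the top of the tent over $I_j$. Choose $\varrho=c/n$ so small that the $j$th disc lies in

$$\{(u,v):u>\bar u,\ v/u\in\operatorname{int}I_j\}.$$

These discs are disjoint and miss the origin. The first phase avoids them, and our starting point is $p_b$.

If $j\notin J$, the path never meets the $j$th disc, so $y_j\equiv0$. If $j\in J$, the path passes through $Z_j$ with bounded speed. It therefore spends time at least $c/n$ within distance $\varrho/2$ of $Z_j$. During that time the forcing term of $y_j$ is at least $\varrho/4$. Since $1+\eta\le2$ and the total time is bounded, the final value of $y_j$ is at least $cn^{-2}$.

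By Lemma 2.5, $\mathcal R$ contains at least $e^{n/8}$ points at mutual distance at least $cn^{-3/2}$. Lemma 6.2 applies with $s_*=2/3$ and proves Theorem 6.1(2). □

## 7. Conclusion

The relaxed Tseng method of [14] need not converge to the point asserted there, and it need not converge at all. Under Assumption 3.1, its orbits are still relatively norm compact and all their cluster points are solutions. It converges on every problem exactly when the weighted means of the Mann weights converge, and the limit is then given by (3.1).

For arbitrary admissible weights, the optimal entropy exponent of the cluster set is $2$ in general and $2/3$ for affine solution sets. Our upper and lower bounds agree up to factors $\varepsilon^{o(1)}$, which we have not determined.

## References

[1] K. Aoyama and Y. Kimura, *Viscosity approximation methods with a sequence of contractions*, Cubo, **16** (2014), 9–20.

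[2] M. Benaïm and M.W. Hirsch, *Asymptotic pseudotrajectories and chain recurrent flows, with applications*, J. Dynam. Differential Equations, **8** (1996), 141–176.

[3] R.I. Boţ, E.R. Csetnek and D. Meier, *Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces*, Optim. Methods Softw., **34** (2019), 489–514.

[4] R.I. Boţ, M. Sedlmayer and P.T. Vuong, *A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs*, (2020), arXiv:2003.07886.

[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[6] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, (2026), arXiv:2605.30905.

[7] V.V. Chepyzhov and M.I. Vishik, *Attractors for Equations of Mathematical Physics*, Amer. Math. Soc., Providence, 2002.

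[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] J.E. Hutchinson, *Fractals and self similarity*, Indiana Univ. Math. J., **30** (1981), 713–747.

[10] A.N. Kolmogorov and V.M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk, **14**(2) (1959), 3–86.

[11] R. Kruse and Y. Wu, *Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients*, Comput. Methods Appl. Math., **17** (2017), 479–498.

[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[13] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150** (2011), 275–283.

[14] L. Mzimela, A.A. Mebawondu, A. Maharaj, C. Izuchukwu and O.K. Narain, *A new relaxed Tseng method for finding a common solution of fixed point and split monotone inclusion problems*, Nonlinear Funct. Anal. Appl., **29**(1) (2024), 225–258.

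[15] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, Palaiseau, 1981.

[16] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., **24** (2017), 1015–1028.

[17] H. Tanaka, *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J., **9** (1979), 163–177.

[18] M. Tao, *Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods*, (2026), arXiv:2608.20859.

[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[20] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[21] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, (2026), arXiv:2612.09454.
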